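# Error Attenuation in Multi-Modal Density Control of Linear Systems via Affine Group Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the randomized policies that steer one Gaussian mixture model (GMM) to another reduce an error in the initial density or only avoid amplifying it. We consider noise-free, controllable, discrete-time linear systems with invertible state matrices and quadratic cost, and we measure errors by the $\chi^2$ divergence. To each covariance we attach a *roundness* in $(0,1]$, which in the plane is $(4/\pi)\arctan\kappa^{-1/4}$ for condition number $\kappa$. Suppose that the dimension is at least two and that the roundnesses of one of the mixtures sum to more than 2. For almost all such data, the linear programming policy of Balci and Bakolas reduces every bounded relative error by an amount bounded below by a power law. For the same data, it contracts all errors by a fixed factor if and only if an explicit tail index is less than one. In the plane the constant 2 is optimal: below it, there are open sets of problems in which some errors are conserved exactly. There is no uniform attenuation in dimension one, with at most two affine laws, or with tied covariances. The attenuation constants come from a compactness argument and are not explicit.

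## I. Introduction

In this paper, we study how modeling errors propagate in multi-modal density steering. The policies of Balci and Bakolas [1], [2] draw one of finitely many affine control laws, with probabilities that depend on the initial state, and thereby carry one GMM exactly to another. In applications the initial GMM is only a fit to the true density. It is shown in [1, Prop. 5] that a relative error of at most $\epsilon$ remains at most $\epsilon$ at the terminal time. We ask whether the policy also removes part of the error.

Errors in a density are usually removed in one of two ways. The first is to measure the density and feed it back, and the second is to let process noise smooth it. Neither is present here. The controller sees a single state, and each initial state has finitely many possible destinations, so an arbitrarily fine error pattern is only copied and deformed.

Our approach starts from the observation that the deformed copies are averaged, and that averaging cancels a pattern unless the copies nearly agree. This turns the question into one about the group of affine maps generated by the control laws.

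***Literature Review:*** The policies of [1], [2] combine covariance steering (CS) with transport between mixture components [3], [4]. Later work treats chance constraints [5], randomization at every step [6], mixture noise [7] and ambiguity sets [8]. Bounds for bridges between estimated mixtures are given in [9]. To our knowledge, none of these works shows that a noise-free policy attenuates errors.

The closest result comes from Monte Carlo integration. The Warp-U transformation [10] is a map of the same kind with a single Gaussian target. By [10, Thm. 1], it increases no $f$-divergence, and a strictly convex divergence is unchanged exactly when the likelihood ratio agrees along all branches. That theorem gives no lower bound on the decrease, and it does not determine which mixtures admit equality. The inequalities that we seek are a strong data processing inequality [11] and a weak Poincaré inequality [12].

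That finitely many affine maps can mix at all scales goes back to Margulis [13]. The underlying mechanism is the absence of invariant measures on directions [14], [15]. On spaces of infinite measure the property is called local spectral gap [16], and it is known for various Euclidean and affine actions [17], [18]. Our Lemma 3 is an instance of this mechanism. Our Lemma 5 is related to He's inequality for generators of free Fuchsian groups [19], of which its planar case is an analogue with two base points. We prove it in every dimension by an edge count in the spirit of [20].

***Main Contributions:*** First, we give an algebraic condition on the control laws under which a GMM policy attenuates all bounded relative errors (Theorem 1). Second, for policies supported on a tree, we identify a tail index that governs contraction by a fixed factor (Theorem 2).

Third, for controllable systems with invertible state matrices in dimension $n\ge2$, we show that the linear programming policy of [1] satisfies the algebraic condition for almost all data of total roundness above 2 (Theorem 3). It therefore corrects errors although it was designed only to minimize cost. Finally, we prove that the constant 2 is optimal for every such planar system (Theorem 4), and that common covariance structures rule out uniform attenuation (Proposition 3).

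***Organization of the Paper:*** Section II formulates the problems. Section III proves attenuation, and Section IV treats contraction. Section V applies these results to the optimal policy. Section VI presents the obstructions, Section VII gives examples, and Section VIII concludes.

## II. Problem Formulation

**Notation:** The Euclidean norm is $|\cdot|$. The centered ball of radius $R$ is $\mathbb B_R$, and $\mathbb B=\mathbb B_1$. The norm of $L^2(\mathbb B_R,dx)$ is $\|\cdot\|_{\mathbb B_R}$. For an invertible $n\times n$ matrix $A$, we set $\bar A=A/|\det A|^{1/n}$. The real matrices of determinant one form the group $\mathrm{SL}_n$, with Lie algebra $\mathfrak{sl}_n$. The affine maps with linear part in $\mathrm{SL}_n$ form the group $\mathrm{SA}_n$. A probability density function (PDF) is identified with its measure, and $\varphi$ is the standard Gaussian PDF. Constants $C$ may change from line to line and depend on the policy, but never on the function $f$ or the radius $R$.

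**Preliminaries:** Besides textbook results, we use three known facts.

**Fact 1** (Auslander; see [21, Thm. 8.24]). If a subgroup of $\mathrm{SA}_n$ is discrete, then the closure of its group of linear parts has solvable identity component.

**Fact 2** (Tartar [22], Gérard [23]). Let $f_l\to0$ weakly in $L^2_{\rm loc}(\mathbb R^n)$. There are a subsequence and a nonnegative Radon measure $\mathsf m$ on $\mathbb R^n\times S^{n-1}$ such that
$$\lim_l\int|\widehat{\phi f_l}(\xi)|^2\,\psi(\xi/|\xi|)\,d\xi=\int\phi(x)^2\psi(\omega)\,d\mathsf m(x,\omega)$$
for all real $\phi\in C_c(\mathbb R^n)$ and $\psi\in C(S^{n-1})$. The hat denotes the unitary Fourier transform.

**Fact 3** (Connes, Feldman and Weiss [24]). Let a countable solvable group act on a standard probability space, preserving null sets. Outside a null set, its orbit relation is an increasing union of Borel equivalence relations with finite classes.

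**Definition 1.** For $n\ge2$, the *roundness* of $\Sigma\succ0$ is
$$\beta(\Sigma)=\left(\frac{\operatorname{vol}(\mathbb B\cap\bar\Sigma^{1/2}\mathbb B)}{\operatorname{vol}(\mathbb B)}\right)^{n-1}\in(0,1].$$
The *total roundness* of a GMM is the unweighted sum of the roundnesses of its covariances.

Let $n=2$, and let $\Sigma$ have condition number $\kappa$. The ellipse $\bar\Sigma^{1/2}\mathbb B$ meets the unit circle at the angle $\arctan\kappa^{-1/4}$ from its major axis. The intersection consists of four circular and four elliptical sectors, each of area $\frac12\arctan\kappa^{-1/4}$. Hence
$$\beta(\Sigma)=\frac4\pi\arctan\kappa^{-1/4}.\tag{1}$$

**Problem Setup:** We consider the system $x_{k+1}=A_kx_k+B_ku_k$, with $x_k\in\mathbb R^n$, and the cost
$$J=\sum_{k=0}^{N-1}u_k^{\rm T}R_ku_k+\sum_{k=0}^{N}(x_k-x_k')^{\rm T}Q_k(x_k-x_k'),$$
where $R_k\succ0$ and $Q_k\succeq0$. The following assumption holds throughout.

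**Assumption 1.** The system is controllable over the horizon $N$, and every $A_k$ is invertible.

Let $\mathcal I$ and $\mathcal J$ be disjoint index sets of sizes $r$ and $t$. The nominal initial and desired PDFs are
$$\rho_0=\sum_{i\in\mathcal I}p_i\varphi_i,\qquad\rho_d=\sum_{j\in\mathcal J}p_j\varphi_j,$$
where $p_v>0$ and $\varphi_v$ is the PDF of $\mathcal N(\mu_v,\Sigma_v)$ with $\Sigma_v\succ0$. The *data* are the weights, means and covariances. "Almost all" refers to Lebesgue measure on the data, with the system, the cost, $r$ and $t$ fixed.

A *GMM policy* [1] is specified by weights $w_{ij}\ge0$, with row sums $p_i$ and column sums $p_j$, and by an affine control law for each edge of the bipartite graph $E=\{(i,j):w_{ij}>0\}$. The law of the edge $e=(i,j)$ produces $x_N=T_e(x_0)$, where
$$T_e(x)=\mu_j+H_e(x-\mu_i),\qquad H_e\Sigma_iH_e^{\rm T}=\Sigma_j.$$
After observing $x_0$, the controller selects $e$ with probability $w_e\varphi_i(x_0)/\rho_0(x_0)$. If $x_0\sim\rho_0$, then $(e,x_0)$ has density $w_e\varphi_i(x)$, and so $x_N\sim\rho_d$.

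We speak of a *CS policy* if each law minimizes $\mathbb E[J]$ for its pair of Gaussians. An *LP policy* is a CS policy whose weights form an optimal vertex of the transportation linear program (LP) in [1, Thm. 1]. It is optimal among GMM policies.

Now let the true initial PDF be $(1+f)\rho_0$ with $f\in L^2(\rho_0)$, and write the resulting terminal PDF as $(1+g)\rho_d$. The initial and terminal $\chi^2$ divergences are
$$\chi_0^2=\int f^2\rho_0\,dx,\qquad\chi_N^2=\int g^2\rho_d\,dx.$$

**Problem 1** (Attenuation). Decide whether there are $c,\alpha>0$ such that, for all $\epsilon>0$,
$$\chi_N^2\le\big[1-c\,(\chi_0/\epsilon)^{2\alpha}\big]\,\chi_0^2\qquad\text{whenever }|f|\le\epsilon.\tag{2}$$
If so, the policy is called *attenuating*.

**Problem 2** (Contraction). Decide whether there is $\eta<1$ such that $\chi_N^2\le\eta\chi_0^2$ whenever $\chi_0<\infty$. If so, the policy is called *contractive*.

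## III. Attenuation by GMM Steering Policies

We first express the decrease of the error as an estimation error. Expectations below are taken under the nominal law $x_0\sim\rho_0$. For any $f\in L^2(\rho_0)$, let
$$D(f)=\min_h\mathbb E\big[(f(x_0)-h(x_N))^2\big].\tag{3}$$
The minimizer is $g(y)=\mathbb E[f(x_0)\mid x_N=y]$, so that
$$D(f)=\sum_{e=(i,j)\in E}w_e\int(f-g\circ T_e)^2\varphi_i\,dx.\tag{4}$$
Adding a constant to $f$ does not change $D(f)$.

**Proposition 1.** If the initial PDF is $(1+f)\rho_0$, then the terminal relative error is this function $g$, and $\chi_0^2-\chi_N^2=D(f)$.

*Proof.* For bounded $h$, the true mean of $h(x_N)$ is
$$\mathbb E[(1+f(x_0))h(x_N)]=\mathbb E[(1+g(x_N))h(x_N)].$$
This proves the first claim. The second is Pythagoras' theorem for conditional expectations. ∎

**Remark 1.** Proposition 1 recovers the bound $\sup|g|\le\sup|f|$ of [1], which no GMM policy can improve. Indeed, let $V$ be a small ball. Set $f=\epsilon$ on $\bigcup_eT_e^{-1}V$, and give $f$ elsewhere the small negative value that makes its mean zero. Then $g=\epsilon$ on $V$. This is why we measure errors in mean square.

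By (4), a nearly conserved error is nearly invariant under the maps $T_e^{-1}T_{e'}$. Let $\Gamma$ be the group that they generate, and let $\Lambda$ be the group of normalized linear parts $\bar A$ of its elements.

**Definition 2.** A GMM policy is *rich* if $n\ge2$ and:

- (R1) the closure of $\Lambda$ contains $\mathrm{SL}_n$;
- (R2) there is no $x$ at which all the values $T_e(x)$, $e\in E$, coincide. Equivalently, $\Gamma$ has no fixed point.

**Lemma 1.** For a rich policy, $\Gamma_1=\Gamma\cap\mathrm{SA}_n$ is dense in $\mathrm{SA}_n$.

*Proof.* The group $\Gamma_1$ contains all commutators of $\Gamma$, and $\mathrm{SL}_n$ is generated by commutators. By (R1), the linear parts of $\Gamma_1$ are therefore dense in $\mathrm{SL}_n$.

Let $G$ be the closure of $\Gamma_1$. The translations in $G$ form a closed subgroup of $\mathbb R^n$ that is invariant under these linear parts, and hence under $\mathrm{SL}_n$. This subgroup is $\mathbb R^n$ or $\{0\}$. In the first case $G=\mathrm{SA}_n$.

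In the second case, regard the Lie algebra $\mathfrak g$ of $G$ as a space of vector fields $Xx+b$. The projection $(X,b)\mapsto X$ is injective on $\mathfrak g$. Its image is invariant under conjugation by $\mathrm{SL}_n$, so it is $0$ or $\mathfrak{sl}_n$. Fact 1 excludes $\mathfrak g=0$. Thus $\mathfrak g=\{Xx+b(X):X\in\mathfrak{sl}_n\}$ for a cocycle $b$.

Whitehead's lemma gives $b(X)=-Xx_*$ for some $x_*$, which is then the only common zero of $\mathfrak g$. Since $\Gamma$ normalizes $G$, it fixes $x_*$. This contradicts (R2). ∎

**Lemma 2.** Let the policy be rich and fix $\gamma\in\Gamma$. For all $f\in L^2(\rho_0)$ and $R\ge1$,
$$\|f\circ\gamma-f\|_{\mathbb B_R}\le C\exp(CR^2)\,D(f)^{1/2},\tag{5}$$
$$\|f\|_{\mathbb B_R}\le C\exp(CR^2)\big(\|f\|_{\mathbb B}+D(f)^{1/2}\big).\tag{6}$$
The constant in (5) depends on $\gamma$.

*Proof.* For $\gamma=T_e^{-1}T_{e'}$, we have
$$f\circ\gamma-f=(f-g\circ T_e)\circ\gamma-(f-g\circ T_{e'}).$$
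Moreover, $\gamma\mathbb B_R\subset\mathbb B_{CR}$, and $1/\varphi_i\le C\exp(CR^2)$ on $\mathbb B_R$. Hence (4) gives (5) for these generators. The general case follows by induction from
$$f\circ\gamma\gamma'-f=(f\circ\gamma-f)\circ\gamma'+(f\circ\gamma'-f).$$

By Lemma 1, for each unit vector $\omega$ there is a map $Ax+b$ in $\Gamma_1$ with $|A\omega|<1/4$ and $|b|<1/4$. Compactness of the sphere gives a finite set $F\subset\Gamma_1$ such that every $x$ with $|x|\ge1$ satisfies $|\gamma x|\le|x|/2$ for some $\gamma\in F$.

For $R\ge2$, the ball $\mathbb B_R$ is thus covered by $\mathbb B_{R/2}$ and the sets $\gamma^{-1}\mathbb B_{R/2}$, $\gamma\in F$. These maps preserve volume, so
$$\|f\|_{\mathbb B_R}\le(1+|F|)\,\|f\|_{\mathbb B_{R/2}}+\sum_{\gamma\in F}\|f\circ\gamma-f\|_{\mathbb B_R}.$$
Iterating over dyadic radii and using (5) proves (6). ∎

**Lemma 3.** Let the policy be rich, and let $\langle f\rangle$ be the Lebesgue average of $f$ over $\mathbb B$. For all $f\in L^2(\rho_0)$ and $R\ge1$,
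$$\|f-\langle f\rangle\|_{\mathbb B_R}^2\le C\exp(CR^2)\,D(f).\tag{7}$$

*Proof.* By (6), it suffices to treat $R=1$. If this case fails, there are functions $f_l$ with $\langle f_l\rangle=0$, $\|f_l\|_{\mathbb B}=1$ and $D(f_l)\to0$. By Lemma 2, they are bounded in $L^2_{\rm loc}$, and $f_l\circ\gamma-f_l\to0$ in $L^2_{\rm loc}$ for every $\gamma\in\Gamma_1$.

Any weak limit is invariant under $\Gamma_1$, and hence under $\mathrm{SA}_n$. It is therefore constant, and the constant is zero. Let $\mathsf m$ be the measure given by Fact 2. Taking $\psi=1$ and $\phi=1$ on $\mathbb B$ shows that $\mathsf m\ne0$.

Let $\gamma\in\Gamma_1$ have linear part $A$. The function $(\phi\circ\gamma)f_l$ differs from $(\phi f_l)\circ\gamma$ by $o(1)$ in $L^2$. The Fourier transform of the latter has modulus $|\widehat{\phi f_l}(A^{-\rm T}\xi)|$. Fact 2 and a change of variables give
$$\int\phi(\gamma x)^2\,\psi\!\left(\frac{A^{-\rm T}\omega}{|A^{-\rm T}\omega|}\right)d\mathsf m=\int\phi(x)^2\psi(\omega)\,d\mathsf m.$$
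The left side is continuous in $\gamma$, so the identity holds for all $\gamma\in\mathrm{SA}_n$.

Invariance under translations gives $\mathsf m=dx\otimes\sigma$ for a finite nonzero measure $\sigma$ on the sphere. Then $\sigma$ is invariant under $\mathrm{SL}_n$. Rotations force it to be uniform, but the uniform measure is not invariant under $\operatorname{diag}(2,\frac12,1,\dots,1)$. This is a contradiction. ∎

**Theorem 1.** Every rich GMM policy is attenuating.

*Proof.* By homogeneity, assume that $|f|\le1$ and $\chi_0>0$. Choose $b>0$ and $K\ge\exp(b)$ such that $4\rho_0(|x|>R)\le K\exp(-bR^2)$ for all $R$. Since $f$ has mean zero under $\rho_0$ and $\rho_0$ is bounded, (7) gives
$$\chi_0^2\le\int(f-\langle f\rangle)^2\rho_0\,dx\le C\exp(CR^2)D(f)+K\exp(-bR^2).$$
Choose $R$ so that the last term equals $\chi_0^2/2$. Then $R\ge1$, because $\chi_0\le1$. We obtain
$$D(f)\ge\frac{\chi_0^2}{2C}\left(\frac{\chi_0^2}{2K}\right)^{C/b},$$
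which is (2) by Proposition 1. ∎

**Remark 2.** Suppose that the laws are implemented as affine state feedback and that the edge is redrawn at every step, as in [6], with no process noise. The closed-loop matrices are invertible because their product $H_e$ is. A given edge is then drawn at all $N$ steps with probability at least $C^{-1}\exp(-C|x_0|^2)$. The proofs above use only a lower bound of this form on the weights in (4), so Theorem 1 also holds for that policy.

**Corollary 1.** Follow an attenuating policy by any maneuver (Markov kernel) that carries $\rho_d$ to $\rho_0$, and repeat this cycle with fresh randomization. From every initial PDF, the distribution after $l$ cycles converges to $\rho_0$ in total variation. If $|f|\le\epsilon$, its $\chi^2$ divergence from $\rho_0$ is at most $\epsilon^2(c\alpha l)^{-1/\alpha}$. For a contractive policy, it is at most $\eta^l\chi_0^2$.

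*Proof.* Both maneuvers act on relative errors as conditional expectations, so they increase neither the supremum norm nor the $\chi^2$ divergence. This gives the last claim.

If $|f|\le\epsilon$, write the divergence after $l$ cycles as $\epsilon^2a_l$. Then $a_{l+1}\le a_l(1-ca_l^\alpha)$, and hence $a_{l+1}^{-\alpha}\ge a_l^{-\alpha}+c\alpha$. This gives the second claim. The first follows because PDFs with bounded $f$ are dense in total variation, and Markov kernels do not increase that distance. ∎

## IV. Contraction and the Tail Index

The factor in (2) degenerates for errors supported on sets of small probability. We now show that this loss can be real, and that it is decided far in the tails.

Suppose that $E$ is a spanning tree on $\mathcal I\cup\mathcal J$ and that $r+t\ge3$. Choose a square root of one covariance and propagate it along the tree. This gives matrices $S_v$ with
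$$S_vS_v^{\rm T}=\Sigma_v,\qquad S_j=H_eS_i\quad\text{for }e=(i,j)\in E.\tag{8}$$
They are unique up to a common orthogonal factor on the right. Write $v\sim v'$ if $v$ and $v'$ are distinct components of the same mixture. The *tail index* is
$$\tau=\max_{|z|=1}\ \min_{v\sim v'}\ |S_{v'}^{-1}S_vz|,\tag{9}$$
where the minimum is over ordered pairs.

**Theorem 2.** Consider a GMM policy whose graph is a spanning tree, with $r+t\ge3$.

1. If the policy is rich and $\tau<1$, then it is contractive.
2. If $\tau>1$, then it is not contractive, and (2) can hold only with $\alpha\ge\tau^2-1$.

*Proof.* Let $\Psi_v(z)=\mu_v+S_vz$ and $G_{vv'}=\Psi_{v'}^{-1}\Psi_v$. Under the nominal law, $(x_0,x_N)=(\Psi_i(z),\Psi_j(z))$, where $z\sim\varphi$ is independent of the edge $(i,j)$.

*Part 1.* Assume that $\langle f\rangle=0$, and write $D=D(f)$. Set $h_i=f\circ\Psi_i$ and $h_j=g\circ\Psi_j$, and let $\|\cdot\|$ be the norm of $L^2(\varphi)$. Equation (4) reads $D=\sum_ew_e\|h_i-h_j\|^2$. Fix $o\in\mathcal I$. Since the tree is connected,
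$$\|h_v-h_o\|\le CD^{1/2}\quad\text{for all }v.\tag{10}$$

Choose $\theta\in(\tau,1)$. For large $R$, the region $|z|\ge R$ is covered by the sets
$$\Omega_{vv'}=\{z:|z|\ge R,\ |G_{vv'}z|\le\theta|z|\},\qquad v\sim v'.$$
On $\Omega_{vv'}$ we have $\varphi(z)\le\delta_R^2\,\varphi(G_{vv'}z)$, where $\delta_R=\exp(-(1-\theta^2)R^2/4)$. Since $h_v=h_{v'}\circ G_{vv'}$, a change of variables gives
$$\|h_v1_{\Omega_{vv'}}\|\le C\delta_R\|h_{v'}\|.$$
Summing over pairs and using (10), we obtain
$$\|h_o1_{|z|\ge R}\|\le CD^{1/2}+C\delta_R\|h_o\|.$$

Fix $R$ with $C\delta_R\le1/2$. By (7), $\|h_o1_{|z|<R}\|$ is also bounded by a constant times $D^{1/2}$. Since $\|h_o\|$ is finite, it follows that $\|h_o\|\le CD^{1/2}$. By (10),
$$\operatorname{Var}_{\rho_0}(f)\le\sum_ip_i\|h_i\|^2\le CD(f).$$
The variance and $D(f)$ are unchanged by adding a constant to $f$. Hence $\chi_0^2\le C(\chi_0^2-\chi_N^2)$ for every error.

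*Part 2.* Let $z_*$ attain the maximum in (9), and let $V$ be the unit ball centered at $sz_*$. As $s\to\infty$,
$$\varphi(V)=\exp\big(-s^2/2+O(s)\big),\qquad\varphi(G_{vv'}V)\le\exp\big(-\tau^2s^2/2+O(s)\big)$$
for all $v\sim v'$. Put $U_0=\bigcup_i\Psi_iV$ and $U_N=\bigcup_j\Psi_jV$.

The indicators $1_{U_0}(x_0)$ and $1_{U_N}(x_N)$ both equal one if $z\in V$. They both vanish if $z$ lies outside $V$ and all the sets $G_{vv'}V$. For $f=1_{U_0}-\rho_0(U_0)$, definition (3) therefore gives
$$\chi_0^2=\exp\big(-s^2/2+O(s)\big),\qquad D(f)\le\exp\big(-\tau^2s^2/2+O(s)\big).$$
Since $|f|\le1$, both claims follow. ∎

**Remark 3.** If $\Sigma_v\prec\Sigma_{v'}$ for a single pair $v\sim v'$, then $S_v^{\rm T}\Sigma_{v'}^{-1}S_v\prec I$, and so $\tau<1$.

## V. Richness of the Optimal Policy

The laws of a CS policy are dictated by the cost and cannot be chosen to be rich. In this section, we show that round covariances force richness for almost all data. We begin by recalling the form of the optimal laws (compare [1, Prop. 2]).

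**Lemma 4.** There is an invertible matrix $\Theta$, depending only on the system and the cost, such that the optimal law for $e=(i,j)$ has $H_e=\Theta^{-1}P_e$. Here $P_e\succ0$ is the unique positive definite solution of
$$P_e\Sigma_iP_e=\Theta\Sigma_j\Theta^{\rm T}.\tag{11}$$

*Proof.* The least cost of a transfer from $x$ to $y$ is a quadratic polynomial
$$\mathcal V(x,y)=\mathcal V_0(x)+\mathcal V_1(y)-2x^{\rm T}\Theta y.$$
The matrix $\Theta$ does not depend on the reference trajectory, so we may take $x_k'=0$ to prove that it is invertible.

An optimal transfer has multipliers $\zeta_k$ with
$$R_ku_k=-B_k^{\rm T}\zeta_{k+1},\qquad\zeta_k=Q_kx_k+A_k^{\rm T}\zeta_{k+1},\qquad\zeta_0=\tfrac12\nabla_x\mathcal V.$$
If $\Theta y=0$, the transfer from $0$ to $y$ has $x_0=\zeta_0=0$. Since each $A_k$ is invertible, induction shows that all $\zeta_k$, $u_k$ and $x_k$ vanish. Thus $y=0$.

With both marginals fixed, minimizing the expected cost amounts to maximizing $\mathbb E[x_0^{\rm T}\Theta x_N]$. This is quadratic optimal transport between the Gaussian vectors $x_0$ and $\Theta x_N$. Its unique solution is the affine map with linear part $P_e$. ∎

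The next lemma shows that a discrete free family of matrices cannot be too round.

**Lemma 5.** Let $n\ge2$ and $Z_1,\dots,Z_q\in\mathrm{SL}_n$. Suppose that the group $\Delta$ generated by the matrices $Z_a^{-1}Z_b$ is discrete. Suppose also that
$$Z_{a_1}^{-1}Z_{a_2}\cdots Z_{a_{2l-1}}^{-1}Z_{a_{2l}}\ne I\tag{12}$$
whenever $l\ge1$ and consecutive indices are distinct. Then $\sum_a\beta(Z_aZ_a^{\rm T})\le2$.

*Proof.* For $M\in\mathrm{SL}_n$, form a bipartite graph on disjoint copies of $\Delta M$ and $Z_1\Delta M$ by joining each $L\in\Delta M$ to $Z_aL$ for every $a$. By (12), this graph is a forest. For any Borel set $K\subset\mathrm{SL}_n$, the vertices in $K$ therefore span at most as many edges as there are such vertices:
$$\sum_a\sum_{L\in\Delta M}1_K(L)1_K(Z_aL)\le\sum_{L\in\Delta M}\big(1_K(L)+1_K(Z_1L)\big).$$
Since $\Delta$ is discrete, its left action has a Borel fundamental domain. Integrating over $M$ in this domain with respect to Haar measure $\mathsf h$ gives
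$$\sum_a\mathsf h(K\cap Z_a^{-1}K)\le2\,\mathsf h(K).\tag{13}$$

Every element of $\mathrm{SL}_n$ can be written uniquely as $[X,\ \nu(X)+Xy]$. Here $X\in\mathbb R^{n\times(n-1)}$ has full rank, $y\in\mathbb R^{n-1}$, and $\nu(X)$ is orthogonal to the columns of $X$ with $\det[X,\nu(X)]=1$. Left multiplication by $Z\in\mathrm{SL}_n$ takes the form
$$(X,y)\mapsto(ZX,\ y+b(Z,X)).$$
It preserves $dX\,dy$, which is therefore a Haar measure.

Let $K$ be the set on which all columns of $X$ lie in $\mathbb B$ and $|y|\le R$. Divide (13) by the volume of $\{|y|\le R\}$ and let $R\to\infty$. For each fixed $X$, the shift $b(Z_a,X)$ becomes negligible. Dominated convergence gives
$$\sum_a\operatorname{vol}(\mathbb B\cap Z_a^{-1}\mathbb B)^{n-1}\le2\operatorname{vol}(\mathbb B)^{n-1}.$$
Finally, $\operatorname{vol}(\mathbb B\cap Z_a^{-1}\mathbb B)=\operatorname{vol}(Z_a\mathbb B\cap\mathbb B)$ and $Z_a\mathbb B=(Z_aZ_a^{\rm T})^{1/2}\mathbb B$. ∎

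**Proposition 2.** Let $n\ge2$. For almost all data in which $\rho_0$ or $\rho_d$ has total roundness greater than 2, every CS policy has a connected graph and is rich.

*Proof.* *Step 1: the weights.* If $E$ is disconnected, then a nonempty proper partial sum of the initial weights equals such a sum of the desired weights. This defines a null set. Outside it, $E$ contains a spanning tree.

There are finitely many spanning trees, and adding laws preserves richness. We may therefore fix a tree, rooted at $o\in\mathcal I$, and use only its laws. Since $\beta\le1$, one mixture has at least three components. Hence $r+t\ge4$, and the tree has at least three edges.

*Step 2: the means.* If (R2) fails, there are $x$ and $y$ with $\mu_j-y=H_e(\mu_i-x)$ on every edge. For fixed covariances, all the means are then linear functions of $(x,y,\mu_o)$. They lie in a subspace of dimension at most $3n<(r+t)n$, so this happens only on a null set.

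*Step 3: the covariances.* By propagating (11) along the tree, we see that
$$(\Sigma_v)_v\mapsto\big(\Sigma_o,(P_e)_e\big)$$
is a diffeomorphism between products of positive definite cones. We may thus treat the $P_e$ as independent variables. We claim that two properties hold almost everywhere.

First, the matrices $\bar P_e$ freely generate a free group. Each nontrivial reduced word is a real-analytic function of the $P_e$, so it suffices to give one free family. Take positive definite matrices in $\mathrm{SL}_2\setminus\{I\}$ with no shared eigenvectors. Their high powers are free generators by the ping-pong lemma, and they can be padded with an identity block.

Second, no proper nonzero subspace of $\mathfrak{sl}_n$ is invariant under conjugation by $\Lambda$. Note that $\Lambda$ is generated by the matrices $\bar P_e^{-1}\bar P_{e'}$. On three edges, take $P_e=I$, $\exp X$ and $\exp Y$. Here $X$ is traceless and diagonal with pairwise distinct differences $X_{aa}-X_{bb}$, $a\ne b$, and $Y=\mathbf 1\mathbf 1^{\rm T}-I$.

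The operators $\operatorname{ad}X$ and $\operatorname{ad}Y$ are diagonalizable with real eigenvalues, so they are polynomials in their exponentials. An invariant subspace of $\mathfrak{sl}_n(\mathbb C)$ is therefore invariant under both of them. Polynomials in $\operatorname{ad}X$ applied to $Y$ give every off-diagonal matrix unit, so $X$ and $Y$ generate $\mathfrak{sl}_n(\mathbb C)$. The subspace is thus an ideal, and hence zero or everything.

By Burnside's theorem, the conjugations by some finite family of words form a basis of $\operatorname{End}(\mathfrak{sl}_n)$ at this choice of the $P_e$. The determinant of this family is analytic in the $P_e$, so it is nonzero almost everywhere. This proves the second property.

*Step 4: density.* The Lie algebra of the closure of $\Lambda$ is invariant under conjugation by $\Lambda$. By Step 3, $\Lambda$ is either discrete or dense in $\mathrm{SL}_n$. Suppose that it is discrete.

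Define $W_o=I$ and $W_j=\bar P_eW_i$ along the tree. The matrices $W_v$, $v\ne o$, generate the same free group as the $\bar P_e$ and are equally many. They therefore form a free basis. Moreover, $W_v^{-1}W_{v'}\in\Lambda$ whenever $v\sim v'$.

The $W_v$ of one mixture satisfy (12). Indeed, deleting an occurrence of $W_o=I$ from such a word brings together two letters with the same exponent. The remaining word is thus nonempty and reduced.

For the components of $\rho_0$, set $Z_v=W_v\bar\Sigma_o^{1/2}$. For those of $\rho_d$, set $Z_v=O\bar\Theta^{-1}W_v\bar\Sigma_o^{1/2}$, with a fixed orthogonal $O$ chosen to make the determinants one. By (11), $Z_vZ_v^{\rm T}$ is orthogonally similar to $\bar\Sigma_v$. Within either mixture,
$$Z_v^{-1}Z_{v'}=\bar\Sigma_o^{-1/2}\,W_v^{-1}W_{v'}\,\bar\Sigma_o^{1/2}.$$
Lemma 5 now shows that both mixtures have total roundness at most 2, a contradiction. Hence (R1) holds. ∎

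We can now answer Problems 1 and 2 for the optimal policy.

**Theorem 3.** Let $n\ge2$ and let Assumption 1 hold. For almost all data in which $\rho_0$ or $\rho_d$ has total roundness greater than 2:

1. every CS policy, and in particular every LP policy, is attenuating;
2. the graph of every LP policy is a spanning tree, and the policy is contractive if and only if $\tau<1$.

*Proof.* Part 1 follows from Proposition 2 and Theorem 1. The graph of a vertex of a transportation polytope is a forest, and here it is connected. By Theorem 2, it remains to show that $\{\tau=1\}$ is a null set of covariances for each fixed spanning tree.

This set is semialgebraic, so it is null unless it has an interior point. Suppose that it has one. Replacing each $\Sigma_v$ by $s_v^2\Sigma_v$ replaces $S_v$ by $s_vS_v$. We may therefore choose the interior point so that no matrix $S_{v'}^{-1}S_v$, $v\sim v'$, has an eigenvalue $\pm1$.

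Let $z$ attain the maximum in (9), and put $M=I+s(I-zz^{\rm T})$ with $s>0$. Replace each $\Sigma_v$ by $S_vM^{-2}S_v^{\rm T}$. By the uniqueness in Lemma 4, the matrices $H_e$ do not change, and the matrices $S_vM^{-1}$ satisfy (8).

Since $Mz=z$, each vector $y=S_{v'}^{-1}S_vz$ in (9) is replaced by $My$. We have $|My|\ge|y|\ge1$. Equality throughout would force $y=\pm z$, which has been excluded. Thus $\tau>1$ for arbitrarily small $s$, a contradiction. ∎

## VI. Obstructions to Attenuation

We first show that, in the plane, the constant 2 in Theorem 3 cannot be lowered for any system.

**Theorem 4.** Let $n=2$ and $t=1$, and let Assumption 1 hold. Let $\kappa_1,\dots,\kappa_r>1$ satisfy
$$\sum_{i=1}^r\frac4\pi\arctan\kappa_i^{-1/4}<2.$$
There is an open set of covariances, containing a point at which each $\Sigma_i$ has condition number $\kappa_i$, with the following property. For all covariances in this set and all means and weights, the LP policy has $\chi_N=\chi_0>0$ for some bounded relative error.

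*Proof.* Let $j$ be the desired component and set $F_i=\Theta T_{(i,j)}$. The linear part of $F_i$ is $P_i=P_{(i,j)}$, and the maps $F_i^{-1}F_{i'}$ generate $\Gamma$. Choose $\Theta\Sigma_j\Theta^{\rm T}=I$, and choose $\Sigma_i$ with determinant one and condition number $\kappa_i$. Then $P_i=\Sigma_i^{-1/2}$ has eigenvalues $\kappa_i^{\pm1/4}$.

The lines through the origin form a circle of length $\pi$. Those on which $|P_ix|\le|x|$ form a closed arc of length $2\arctan\kappa_i^{-1/4}$. These lengths sum to less than $\pi$. We can therefore orient the $\Sigma_i$ so that the arcs are disjoint and miss some unit vector $\xi$. The corresponding arcs for the $P_i^{-1}$ are obtained by a rotation through a right angle, so they are also disjoint.

By compactness, there is $\theta>1$ such that the following hold throughout a neighborhood of these covariances:

- for each $x\ne0$, $|P_ix|>\theta^2|x|$ for all but at most one $i$;
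- the same is true of the matrices $P_i^{-1}$;
- $|P_i\xi|>\theta^2$ for all $i$.

Fix such covariances and any means. For all sufficiently large $|x|$, the first two properties hold for $F_i$ and $F_i^{-1}$, with $\theta$ in place of $\theta^2$. Let $V$ be the unit ball centered at $s\xi$. Take $s$ so large that $V$ lies in this range, that $|F_ix|>\theta|x|$ on $V$ for all $i$, and that $\theta(s-1)>s+1$.

Apply to a point of $V$ the maps $F_{i_1},F_{i_2}^{-1},F_{i_3},\dots$, with consecutive indices distinct. Every step multiplies the norm by more than $\theta$. For the first step, this follows from the choice of $V$. At each later step, the map that would undo the previous step decreases the norm, so it is the only exception.

Every non-identity element of $\Gamma$ is such a composition. Hence $\gamma V\cap V=\emptyset$ for all $\gamma\ne\mathrm{id}$.

Let $V'$ be a half of $V$, and put $U=\bigcup_{\gamma\in\Gamma}\gamma V'$. This set is invariant and misses $V\setminus V'$, so $0<\rho_0(U)<1$. Take $f=1_U-\rho_0(U)$, and use $h=f\circ T_e^{-1}$ in (3) for any edge $e$. This gives $D(f)=0$. ∎

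The exceptional null set in Theorem 3 also matters, because it contains models that are used in practice.

**Proposition 3.** Suppose that $\Gamma$ is solvable. For every $\epsilon\in(0,1]$, there is a sequence of errors with $|f|\equiv\epsilon$ and $\chi_N/\chi_0\to1$. In particular, the policy is not attenuating. This applies to:

1. every GMM policy with $n=1$;
2. every GMM policy with at most two laws;
3. every CS policy when the covariances within each mixture are equal;
4. every CS policy when $\Theta$ and all covariances are diagonal.

*Proof.* Let $\mathcal R_l$ be the relations given by Fact 3 for $\Gamma$ acting on $(\mathbb R^n,\rho_0)$. Since $\mathcal R_l$ has finite classes and $\rho_0$ has no atoms, there is a Borel union of classes $U_l$ with $\rho_0(U_l)=1/2$. Set $f_l=\epsilon(2\cdot1_{U_l}-1)$.

For each $\gamma\in\Gamma$, the probability that $(x,\gamma x)\notin\mathcal R_l$ tends to zero. Fix an edge $e$ and use $h=f_l\circ T_e^{-1}$ in (3). This gives $D(f_l)\to0$, while $\chi_0=\epsilon$.

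In case 2, $\Gamma$ is cyclic. In the other cases, the linear parts of $\Gamma$ commute, by Lemma 4 in cases 3 and 4. Hence $\Gamma$ is solvable in all four cases. ∎

## VII. Examples

We use the planar single integrator, with $A_k=B_k=R_k=I$ and $Q_k=0$. Here $\Theta=I/N$.

### A. A Contractive Policy with Three Laws

Let $\rho_0=\mathcal N(0,I)$. Let $\rho_d$ have three components with covariances $\Sigma_j=H_j^2$, where
$$H_1=I,\qquad H_2=\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad H_3=\begin{bmatrix}3&1\\1&3\end{bmatrix}.$$
Take $\mu_1=0$ and $\mu_2=(0,1)^{\rm T}$, with $\mu_3$ and the weights arbitrary. The optimal laws are $T_j(x)=\mu_j+H_jx$. The second coordinates of $T_1(x)$ and $T_2(x)$ always differ, so (R2) holds.

The commutator $H_2H_3H_2^{-1}H_3^{-1}$ has determinant one and trace $31/16$. It is thus conjugate to a rotation, which has infinite order because $31/16$ is not an algebraic integer. The closure of $\Lambda$ therefore contains a conjugate of $\mathrm{SO}(2)$, a maximal subgroup of $\mathrm{SL}_2$. It also contains $\bar H_2$, whose powers are unbounded. Hence (R1) holds.

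Since $\Sigma_1\prec\Sigma_3$, the policy is contractive by Theorem 2. If the off-diagonal entries of $\Sigma_3$ are set to zero, Proposition 3 shows that the resulting policy is not even attenuating.

### B. Attenuation without Contraction

Keep $\rho_0$, and take $\Sigma_j=\operatorname{diag}(\exp(2js),\exp(-2js))$ for $j=1,2,3$, with $s>0$ small. The total roundness is close to 3. For $z=(1,1)^{\rm T}/\sqrt2$ and $j\ne j'$,
$$|S_{j'}^{-1}S_jz|^2=\cosh\big(2(j-j')s\big)>1,$$
so $\tau>1$. Both properties persist under small perturbations. By Theorem 3, the LP policy is attenuating but not contractive for almost all nearby data.

### C. Size of the Threshold

By (1), a planar mixture with $q\ge3$ components has total roundness above 2 if all its condition numbers are below $\cot^4(\pi/2q)$. This bound is 9 for $q=3$. For $q=40$, the number of initial components in the first experiment of [1], it exceeds $4\times10^5$.

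## VIII. Conclusion

In this paper, we studied whether randomized GMM steering corrects errors in the initial density. For controllable systems with invertible state matrices in dimension at least two, the LP policy does so for almost all data of total roundness above 2. For these data, a tail index decides whether the correction is by a fixed factor. In the plane, the roundness threshold is optimal.

Our proofs give no numerical values for $c$, $\alpha$ or $\eta$, and the gain in one maneuver may be small. Effective bounds on these constants, the best exponent when $\tau>1$, and the optimal threshold for $n\ge3$ remain open.
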